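# Popularity or Mixed Membership? Minimax Model Selection Beyond the Degree-Corrected Blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the degree-corrected blockmodel (DCBM) does not fit a network, two extensions compete to replace it: the popularity-adjusted blockmodel (PABM) and the degree-corrected mixed-membership model (DCMM). We determine the order of the lack of fit at which the data can decide between them. Lack of fit is measured by the population version $Q$ of the spectral loss of Bhadra, Tang and Sengupta. We consider $n$ nodes, a fixed and known number $K$ of balanced, well-separated communities, and edge probabilities of known common order $d/n$, with $d$ above a constant. The PABM is assumed purely assortative or purely disassortative. If each of its nodes resembles its own community more than any other, by a fixed margin, the minimax boundary is $Q\asymp n^{-1/4}d^{-3/4}$. Without this condition, and for $K\ge3$, it is $Q\asymp1/d$. One polynomial-time test attains both boundaries without knowing or exactly recovering the labels. It can certify a $(K+1)$th eigenvalue of the edge probability matrix even in cases where that eigenvalue tends to zero. We also obtain a selection procedure for five blockmodels, and sparse examples in which the DCBM can be refuted although no method can tell which extension generated the data.

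## 1 Introduction

The stochastic blockmodel (SBM) of Holland et al. (1983) and the degree-corrected blockmodel (DCBM) of Karrer and Newman (2011) share a strong restriction. All members of a community divide their expected degree among the communities in the same proportions. There are two established ways to remove it. The popularity-adjusted blockmodel (PABM) keeps one label per node and gives the node a separate popularity in each community (Sengupta and Chen, 2018; Noroozi and Pensky, 2022; Koo et al., 2023). The degree-corrected mixed-membership model (DCMM) lets a node belong partly to several communities (Jin et al., 2024). It contains the mixed-membership blockmodel (MMSBM) of Airoldi et al. (2008). The choice matters, since under the PABM the object to estimate is a partition, whereas under the DCMM there is no true partition.

Model selection theory has mostly treated nested families. It includes tests for degree correction (Yan et al., 2014; Mukherjee and Sen, 2021), goodness-of-fit tests (Lei, 2016; Zhang and Amini, 2023), cross-validation (Chen and Lei, 2018; Li et al., 2020) and universal inference (Yanchenko et al., 2026).

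Two papers are closest to ours. Bhadra et al. (2025) test the DCBM through the squared distance of the spectral embedding from $K$ lines. They prove that this loss is $O(1/d)$ under the DCBM, where $d\gg\log n$ is the order of the expected degree. Their workflow selects the PABM when the test rejects, and they leave the inclusion of mixed-membership models open. Jin et al. (2025) develop goodness-of-fit tests for the SBM, DCBM, MMSBM and DCMM, and recommend the DCMM. Both papers find the DCBM inadequate for many real networks, but neither compares the two replacements.

The comparison is delicate because the PABM and the DCMM are *tangent* along the DCBM. Small departures of either kind move the leading eigenvectors in the same way, and the models differ only at second order. We ask how large the population loss $Q$ must be before this difference can be detected. Our assumptions, stated in Section 3.1, are a fixed $K$, balanced and well-separated communities, edge probabilities of a common order $d/n$, $d$ above a constant, and a purely assortative or purely disassortative PABM. The answer is as follows.

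| Class of PABMs | Minimax boundary against the DCMM |
|---|---|
| Each node is closest to its own community by a fixed margin, $K\ge2$ | $Q\asymp n^{-1/4}d^{-3/4}$ |
| No such condition, $K\ge3$ | $Q\asymp 1/d$ |

In the second class, the threshold $1/d$ of Bhadra et al. is therefore exactly the order needed to tell *why* the DCBM fails. In the first class, a polynomially smaller loss can suffice.

Our test is a test of $\operatorname{rank}(P)\le K$, where $P$ is the edge probability matrix. Existing tests detect an additional eigenvalue once it is large compared with $\sqrt d$, which is optimal for detecting an additional community (Jin et al., 2021, 2023). On our least favourable PABMs this would require $Q\gg d^{-1/2}$. We gain a factor $(nd)^{1/4}$ in the first class and $\sqrt d$ in the second. The source of the gain is that, under a PABM, nonlinear functions of the leading eigenvectors carry information about the missing ones.

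Several tools are borrowed. Node splitting with block-averaged rows appears in Chen and Lei (2018) and Zhang and Amini (2023). Chen et al. (2021) evaluate estimated eigenvectors on held-out edges. Polynomials that vanish on a union of subspaces underlie generalized principal component analysis (Vidal et al., 2005). One of our statistics is a weighted version of the signed quadrilateral of Jin et al. (2021). The lower bounds use a standard second-moment calculation, as in Mossel et al. (2015).

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the supplementary material.

*Notation, models, and setup.* The adjacency matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ independently for $i<j$. All entries of $P$ are at most $\rho=\rho_n\in(0,1]$, and $d=n\rho$. The formulas below also define the diagonal of $P$.

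Under the DCMM, $P_{ij}=x_i^\top Bx_j$, where $B$ is symmetric and nonnegative and $x_i\in[0,\infty)^K\setminus\{0\}$. Node $i$ is *pure* if $x_i$ is a multiple of a coordinate vector $e_k$, and every community is required to have a pure node. The MMSBM is the case where the coordinates of each $x_i$ sum to one. The DCBM is the case where all nodes are pure, and the SBM has both properties.

Under the PABM, $P_{ij}=\lambda_{i\tau_j}\lambda_{j\tau_i}$, with labels $\tau_i\in[K]$ and $\lambda_{ik}\in[0,1]$. We write $\mathcal G_k=\{i:\tau_i=k\}$ and $n_k=|\mathcal G_k|$.

Let $U\in\mathbb R^{n\times K}$, with rows $U_i$, contain orthonormal eigenvectors for the $K$ eigenvalues of $P$ that are largest in magnitude, with ties broken arbitrarily. The population version of the loss $Q_2^{\min}$ of Bhadra et al. is
$$Q(P)=\min_{\ell_1,\dots,\ell_K}\ \sum_{i=1}^n\min_{k}\operatorname{dist}^2(U_i,\ell_k),$$
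where the $\ell_k$ are lines through the origin.

We write $\sigma_j$ for the $j$th largest singular value (zero if there is none), $\|\cdot\|$ for the Euclidean or spectral norm, and $x(k)$ for a coordinate of $x$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and "with high probability" means with probability tending to one.

## 2 Methodology

### 2.1 Apparent memberships under the PABM

Consider a PABM with positive entries. Define
$$y_i(l)=\frac1{\rho n_l}\sum_{j\in\mathcal G_l}P_{ij},\qquad \Omega_{kl}=\frac1{n_k}\sum_{i\in\mathcal G_k}y_i(l),\qquad \pi_i=\Omega^{-1}y_i,$$
assuming that the symmetric matrix $\Omega$ is invertible. We call $\pi_i$ the *apparent membership* of node $i$. Its average over $\mathcal G_k$ is $e_k$. Let $\zeta_i$ be $\pi_i$ with coordinate $\tau_i$ set to zero. Under a DCBM, every $\zeta_i$ vanishes.

For $i\in\mathcal G_k$ and $j\in\mathcal G_l$, direct substitution gives
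$$\frac{P_{ij}}\rho=\frac{y_i(l)\,y_j(k)}{\Omega_{kl}}=\pi_i^\top\Omega\pi_j+\pi_i^\top M^{kl}\pi_j,\qquad M^{kl}=\frac{\Omega e_le_k^\top\Omega}{\Omega_{kl}}-\Omega .$$
Since $e_k^\top M^{kl}=0$ and $M^{kl}e_l=0$, the last term equals $\zeta_i^\top M^{kl}\zeta_j$. Let $\Pi$ have rows $\pi_i$, let $Z$ have rows $z_i=e_{\tau_i}\otimes\zeta_i$, and let $M$ be the symmetric matrix with blocks $M^{kl}$. Then
$$P=\rho\,\Pi\Omega\Pi^\top+\rho\,ZMZ^\top. \tag{1}$$
The first term has rank $K$, like a DCMM. The second is quadratic in the departure from the DCBM.

This suggests the first boundary. If the $\zeta_i$ have size $\sqrt Q$, the second term has an eigenvalue of order $dQ$. Each $\zeta_i$ can be estimated with error $d^{-1/2}$. When $dQ<1$, this yields a unit vector whose squared correlation with the missing eigenvector is of order $dQ$. On held-out edges, its quadratic form has mean of order $(dQ)^2$ and standard deviation of order $\sqrt\rho$. The two balance when $Q$ is of order
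$$\epsilon_n^*=\rho^{1/4}/d=n^{-1/4}d^{-3/4}.$$

### 2.2 Sample splitting and estimated memberships

The procedure takes as inputs $K$, $\rho$ and a regularity constant $L$. To *trim* an adjacency matrix is to set to zero every row and column whose sum exceeds $2d$. We mark trimmed matrices by $\circ$.

1. Assign the nodes independently and uniformly to eight sets $R_1,\dots,R_4,J_1,\dots,J_4$. Put $R=\bigcup_aR_a$ and $J=\bigcup_aJ_a$.
2. Let $A_R$ be the adjacency matrix of the subgraph on $R$, and let $\widehat U$ contain the $K$ leading eigenvectors of $A_R^\circ$. Normalize the nonzero rows of $\widehat U$ and apply a constant-factor approximation to $K$-means (Kanungo et al., 2004). This gives clusters $\widehat{\mathcal G}_1,\dots,\widehat{\mathcal G}_K$ of $R$.
3. Let $H_a\in\mathbb R^{n\times K}$ be the *averaging matrix* of the sets $R_a\cap\widehat{\mathcal G}_l$: its $l$th column is the indicator of the $l$th set divided by the size of that set. For $i\in J$ put
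$$\widehat y_i^{\,a}=\rho^{-1}H_a^\top Ae_i,\qquad \widehat\Omega=\rho^{-1}H_1^\top A_R^\circ H_1,\qquad \widehat\pi_i=\widehat\Omega^{-1}\widehat y_i^{\,1},\qquad \widehat\tau_i=\arg\max_l\widehat\pi_i(l).$$

Vectors and matrices indexed by subsets of nodes are padded with zeros when needed. We say that the fit is *regular* if $|R_a\cap\widehat{\mathcal G}_l|\ge n/(16KL)$ for all $a,l$, and $\sigma_K(\widehat\Omega)\ge1/(2L)$. If the fit is not regular, the statistics $T_2$ and $T_3$ below are set to zero.

### 2.3 Test statistics

The first statistic handles large departures:
$$T_1=\sigma_{K+1}(A^\circ)/\sqrt d .$$

The second implements the idea of Section 2.1. For $a=1,2$, let the columns of $W_a$ be an orthonormal basis for the span of the $K+K^3$ vectors
$$\big(\mathbb I\{\widehat\tau_i=k\}\big)_{i\in J_a},\qquad \big(\mathbb I\{\widehat\tau_i=k\}\,\widehat y_i^{\,2}(l)\,\widehat y_i^{\,3}(l')\big)_{i\in J_a},\qquad k,l,l'\in[K].$$
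Put
$$T_2=\sigma_{K+1}(W_1^\top AW_2)/\sqrt\rho .$$
We use products because $\pi(k)\pi(l)$ vanishes on every coordinate axis when $k\ne l$. A nearly pure node then causes almost no bias even if it is mislabelled. This is what permits bounded degrees.

Nodes that do not resemble their own community can cancel the signal in $T_2$, and the third statistic covers that case. Let $r(x)$ be the norm of $x$ after deleting one largest coordinate. The function $r$ is 1-Lipschitz, because sorting is. For $i,j\in J$ put
$$b_i=\min\{1,r(\widehat\pi_i)\},\qquad \beta=1+\rho\sum_{i\in J}b_i^2,\qquad \widehat P_{ij}=\rho\,\widehat\pi_i^\top\widehat\Omega\widehat\pi_j .$$
Let $\widehat F_a$ be the $J_a\times J_{a+1}$ matrix with entries $\sqrt{b_ib_j}\,(A_{ij}-\widehat P_{ij})$, where $J_5=J_1$. Define
$$T_3=\beta^{-2}\operatorname{tr}\big(\widehat F_1\widehat F_2\widehat F_3\widehat F_4\big).$$

Two more statistics separate the four models of rank $K$. For $i\in J$ put $\widehat u_i^{\,a}=(\sqrt n/d)\sum_{j\in R_a}A_{ij}\widehat U_j$, using the unnormalized rows of $\widehat U$. Define
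$$T_4=\frac d{\sqrt n}\,\sigma_{K+1}\Big(\sum_{i\in J}(\widehat u_i^{\,1}\otimes\widehat u_i^{\,2})(\widehat u_i^{\,3}\otimes\widehat u_i^{\,4})^\top\Big),\qquad T_5=\frac d{\sqrt n}\,\sigma_{K+1}\Big(\sum_{i\in J}\binom1{\widehat u_i^{\,1}}\binom1{\widehat u_i^{\,2}}^{\!\top}\Big).$$

### 2.4 Summary of the workflow

Let $C_0$ be the absolute constant of Lemma 3.1, and let $t$ be a threshold.

**Algorithm 1.**

1. If $T_1>C_0$ or $\max(T_2,T_3)>t$, set $\psi_t=1$ and return PABM.
2. Otherwise set $\psi_t=0$ and return the model given by the following table.

| | $T_5\le t$ | $T_5>t$ |
|---|---|---|
| $T_4\le t$ | SBM | DCBM |
| $T_4>t$ | MMSBM | DCMM |

Every step runs in polynomial time.

## 3 Theoretical results

Fix $K\ge2$ and $L\ge5$. Positive constants $c,C$, and the constants implicit in $O(\cdot)$, depend only on $K$ and $L$. We use two published results.

**Lemma 3.1.**

(a) (Le et al., 2017, Theorem 2.1 and Remark 2.2.) *There is an absolute constant $C_0$ such that, for $d\ge1$, $\|A^\circ-P\|\le C_0\sqrt d$ with high probability, uniformly over $P$ with entries in $[0,\rho]$. The same holds for the subgraph on any fixed set of at least $n/4$ nodes.*

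(b) (Lei and Rinaldo, 2015, Lemma 5.1.) *Let $Y,Y'$ be symmetric with $\operatorname{rank}Y=K$, and let $V,V'$ contain their $K$ leading eigenvectors. Then $\|V'-VO\|_F\le2\sqrt{2K}\,\|Y'-Y\|/\sigma_K(Y)$ for some orthogonal $O$.*

### 3.1 Parameter classes

Let $\mathcal R$ be the set of all symmetric matrices of rank at most $K$ with entries in $[0,\rho]$. Let $\mathcal M\subset\mathcal R$ be the set of DCMMs satisfying:

- **A1.** $\rho/L\le P_{ij}\le\rho$ for all $i,j$.
- **A2.** $\sigma_K(P)\ge d/(KL)$.

Let $\mathcal P$ be the set of PABMs that satisfy **A1** and have a labelling for which:

- **B1.** $n_k\ge n/(KL)$ for all $k$.
- **B2.** $\sigma_K(\Omega)\ge1/L$, and the number of positive eigenvalues of $\Omega$ is either $K$ or one.

The two cases of **B2** are what we call purely assortative and purely disassortative. For $K=2$ there is no other case. Let $\mathcal P_{\rm c}\subset\mathcal P$ be the set of *cohesive* PABMs, for which the labelling also satisfies:

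- **B3.** $\pi_i(\tau_i)\ge\pi_i(l)+1/L$ for all $i$ and all $l\ne\tau_i$.

Suppose, for example, that $\Omega$ has diagonal entries $a$ and off-diagonal entries $b<a$. Then **B3** reads $y_i(\tau_i)\ge y_i(l)+(a-b)/L$, so each node connects most densely to its own community.

For a class $\mathcal C$, write $\mathcal C(\epsilon)=\{P\in\mathcal C:Q(P)\ge\epsilon\}$. A supremum over an empty class is zero.

### 3.2 PABM versus DCMM

The first theorem gives the level and power of the test. The level is controlled over all of $\mathcal R$, with no assumption of community structure.

**Theorem 3.1.** *There is a constant $d_0=d_0(K,L)$ such that the following holds when $d\ge d_0$. For each $\alpha\in(0,1)$ there is $t=t(\alpha,K,L)$ with*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal R}\mathbb P_P(\psi_t=1)\le\alpha .$$
*For every fixed $t$, we have $\sup_{P\in\mathcal C(\epsilon_n)}\mathbb P_P(\psi_t=0)\to0$ in each of these cases:*

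(a) *$\mathcal C=\mathcal P_{\rm c}$ and $\epsilon_n\gg n^{-1/4}d^{-3/4}$;*

(b) *$\mathcal C=\mathcal P$ and $\epsilon_n\gg1/d$.*

The next theorem shows that no procedure does better, regardless of its running time.

**Theorem 3.2.** *Let $d\ge1$ and $\epsilon_n>0$, and suppose that either*

(a) *$\mathcal C=\mathcal P_{\rm c}$ and $\epsilon_n\ll n^{-1/4}d^{-3/4}$, or*

(b) *$\mathcal C=\mathcal P$, $K\ge3$ and $\epsilon_n\ll1/d$.*

*Then there are priors on $\mathcal M(\epsilon_n)$ and on $\mathcal C(\epsilon_n)$ under which the total variation distance between the laws of $A$ tends to zero. In case (a), the PABM labels are deterministic and may be given to the statistician.*

Together, the two theorems identify the boundaries. Define the minimax risk
$$\mathfrak R_n(\mathcal C,\epsilon)=\inf_\psi\Big\{\sup_{P\in\mathcal M(\epsilon)}\mathbb P_P(\psi=1)+\sup_{P\in\mathcal C(\epsilon)}\mathbb P_P(\psi=0)\Big\},$$
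where the infimum is over all randomized tests.

**Corollary 3.1.** *Let $d\ge d_0$. For every $K\ge2$,*
$$\mathfrak R_n(\mathcal P_{\rm c},\epsilon_n)\to\begin{cases}1,&\epsilon_n\ll n^{-1/4}d^{-3/4},\\0,&\epsilon_n\gg n^{-1/4}d^{-3/4}.\end{cases}$$
*For every $K\ge3$,*
$$\mathfrak R_n(\mathcal P,\epsilon_n)\to\begin{cases}1,&\epsilon_n\ll1/d,\\0,&\epsilon_n\gg1/d.\end{cases}$$

**Remark 3.1 (Below the spectral threshold).** The cohesive PABMs constructed in Section A3 have $\sigma_{K+1}(P)=O(dQ)$. Theorem 3.1 detects them once $dQ\gg\rho^{1/4}$. When $\rho\to0$, the certified eigenvalue can therefore tend to zero, although the noise in the spectrum is of order $\sqrt d$.

**Remark 3.2 (The sign condition cannot be dropped).** Take
$$B=\frac\rho4\begin{pmatrix}2&2&2\\2&3&2\\2&2&1\end{pmatrix},$$
which has two positive eigenvalues. The vector $g=(-2,1,1)^\top$ satisfies $e_1^\top Bg=g^\top Bg=0$. Start from three equal communities with $x_i=e_{\tau_i}$, and move half of the first community to $e_1+hg$, for a small fixed $h>0$. Every block of $P$ still has rank one. Thus $P$ is at once an MMSBM and a PABM, and $Q(P)$ is bounded away from zero. For large $L$, it satisfies every assumption except the sign condition in **B2**.

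### 3.3 Selection among five models

For $P\in\mathcal M$, put $Q_0(P)=n^{-1}\|(I-UU^\top)\mathbf 1\|^2$. We show in Section A4 that $P$ is a DCBM exactly when $Q=0$, an MMSBM exactly when $Q_0=0$, and an SBM exactly when both vanish. Let
$$\omega_n=\frac1{d\sqrt n}+\frac1n .$$

**Theorem 3.3.** *Let $d\ge d_0(K,L)$ and $\epsilon_n'\gg\omega_n$. For each $\alpha\in(0,1)$ there is $t=t(\alpha,K,L)$ such that Algorithm 1 has the following properties.*

(a) *It returns PABM with high probability, uniformly over either class of alternatives in Theorem 3.1.*

(b) *Consider the $P\in\mathcal M$ for which each of $Q(P)$ and $Q_0(P)$ is either zero or at least $\epsilon_n'$. Uniformly over these, with probability at least $1-\alpha-o(1)$, it returns the smallest of SBM, DCBM, MMSBM and DCMM that contains $P$.*

(c) *The test $T_4>t$ has asymptotic level $\alpha$ over the DCBMs in $\mathcal M$, and its power tends to one uniformly over $\mathcal M(\epsilon'_n)$.*

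**Remark 3.3 (Refuting the DCBM is easier than replacing it).** If $\rho\to0$, then $\omega_n\ll\epsilon_n^*$. Choose $\omega_n\ll\epsilon_n\ll\epsilon_n^*$ and take the two priors of Theorem 3.2(a). By Theorem 3.3(c), the DCBM is rejected with high probability under the DCMM prior, and hence also under the PABM prior. Yet no test distinguishes the two priors asymptotically better than guessing. For bounded $d\ge d_0$, this range is $n^{-1/2}\ll\epsilon_n\ll n^{-1/4}$.

## 4 Discussion

Evidence against the DCBM does not by itself favour either popularity or mixed membership. The two explanations differ through the quadratic term in (1), and Corollary 3.1 gives the order of the loss at which that term becomes detectable.

One case is not settled. For $K=2$ without **B3**, our results place the boundary between $n^{-1/4}d^{-3/4}$ and $1/d$, and these agree only for dense networks. We do not claim that the rate $\omega_n$ is optimal. We have also assumed that $K$ is known, that $\rho$ and $L$ are supplied, and that all edge probabilities have the same order. The last assumption excludes severe degree heterogeneity.

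Finally, the thresholds come from moment bounds and will be conservative. We report no numerical study, and calibrating the statistics for practical use is a natural next step.

# Supplementary material

## A1 Geometry of the PABM

As a function of $U$, $\sqrt Q$ is invariant under rotations and 1-Lipschitz in the Frobenius norm. By Lemma 3.1(b), if $Y$ has rank $K$ and $\sigma_K(Y)\ge cd$, then for every symmetric $Y'$,
$$\big|\sqrt{Q(Y')}-\sqrt{Q(Y)}\big|\le C\|Y'-Y\|/d. \tag{A1}$$

Let $P\in\mathcal P$. The entries of $y_i$ and $\Omega$ lie in $[1/L,1]$, so $\|\pi_i\|\le C$ and $\|M\|\le C$. Put $\gamma=1/(2KL)$, and define
$$r_i=r(\pi_i),\qquad q=\frac1n\sum_ir_i^2,\qquad D=\frac1n\sum_i\|\zeta_i\|^2,$$
$$\mathcal B=\Big\{i:\pi_i(\tau_i)<\max_{l\ne\tau_i}\pi_i(l)+\gamma\Big\},\qquad \mathcal Z_k=\{e_k\otimes x:x(k)=0\}.$$
Under **B3**, the set $\mathcal B$ is empty.

**Lemma A1.** *For $P\in\mathcal P$ the following hold.*

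(i) *If $i\notin\mathcal B$, then $\|\zeta_i\|=r_i$ and $\pi_i(\tau_i)\ge2\gamma$. If $i\in\mathcal B$, then $\|\zeta_i\|\ge\gamma$. Hence $q\le CD$ and $|\mathcal B|\le CnD$.*

(ii) *$|v^\top Mv|\ge\|v\|^2/L$ for every $k$ and every $v\in\mathcal Z_k$.*

(iii) *$\sigma_{K+1}(P)\ge c\,dD$.*

(iv) *$Q(P)\le C(q+D^2)$.*

*Proof.* (i) Since $1/L\le y_i(1)=\sum_l\Omega_{1l}\pi_i(l)$, we have $\max_l\pi_i(l)\ge2\gamma$. Outside $\mathcal B$, the maximum is attained at $\tau_i$. Inside $\mathcal B$, some coordinate other than $\tau_i$ is within $\gamma$ of the maximum.

(ii) For $v=e_k\otimes x\in\mathcal Z_k$,
$$-v^\top Mv=x^\top\Omega x-(e_k^\top\Omega x)^2/\Omega_{kk}.$$
This is the quadratic form of the Schur complement of the positive entry $\Omega_{kk}$ in $\Omega$. That complement has one positive eigenvalue fewer than $\Omega$ and the same number of negative ones, so it is definite by **B2**. Its inverse is a principal submatrix of $\Omega^{-1}$, and so has norm at most $L$.

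(iii) Assume $D>0$. Let $H$ be the averaging matrix of the true communities. Then $H^\top\Pi=I$, $H^\top Z=0$ and $\|H\|\le Cn^{-1/2}$. Let $w$ be a column of $Z$ of largest norm, so that $\|w\|^2\ge nD/K^2$. It is supported on one community $\mathcal G_k$. Hence $v=Z^\top w$ lies in $\mathcal Z_k$, and $\|v\|\ge\|w\|^2$.

The vector $\widetilde w=w-H\Pi^\top w$ satisfies $\Pi^\top\widetilde w=0$ and $Z^\top\widetilde w=v$. The matrix $X=[\sqrt nH,\ \widetilde w/\|w\|]$ has bounded norm, and (1) gives
$$X^\top PX=\operatorname{diag}\big(d\Omega,\ \rho\,v^\top Mv/\|w\|^2\big).$$
By (ii) and $D\le C$, the smallest singular value of this matrix is at least $c\,dD$.

(iv) From $H^\top\Pi=I$ we get $\sigma_K(\Pi)\ge c\sqrt n$. Thus $P^0=\rho\Pi\Omega\Pi^\top$ has $\sigma_K(P^0)\ge cd$, and its eigenvector matrix is $\Pi G$ for some $G$ with $\|G\|\le Cn^{-1/2}$. Using the lines spanned by the vectors $G^\top e_k$ gives $Q(P^0)\le Cq$. Since $\|P-P^0\|\le CdD$, the claim follows from (A1). ∎

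## A2 Proof of Theorem 3.1

Let $\mathcal F$ be generated by the split, $A_R$ and the clustering, and write $\mathbb E',\mathbb P'$ for conditioning on $\mathcal F$. Given $\mathcal F$, the vectors $\widehat y_i^{\,a}$, for $i\in J$ and $a\le4$, are independent. A sum of independent Bernoulli variables with variance $s^2$ has fourth central moment at most $3s^4+s^2$. So, when the fit is regular,
$$\mathbb E'\widehat y_i^{\,a}=\rho^{-1}H_a^\top Pe_i\in[0,1]^K,\qquad \mathbb E'\big\|\widehat y_i^{\,a}-\mathbb E'\widehat y_i^{\,a}\big\|^4\le Cd^{-2}. \tag{A2}$$

### Step 1: noise from the held-out edges

In this step, condition on everything except the edges inside $J$. Then $W_a$, $b_i$ and $\widehat P$ are fixed. Each entry of $W_1^\top(A-P)W_2$ has mean zero and variance at most $\rho$, so
$$\mathbb E\|W_1^\top(A-P)W_2\|_F^2\le(K+K^3)^2\rho. \tag{A3}$$

Write $\widehat F_a=F_a+\Xi_a$, where $F_a$ has entries $\sqrt{b_ib_j}(P_{ij}-\widehat P_{ij})$, and put $f=\max_a\|F_a\|_F$. The entries of $\Xi_1,\dots,\Xi_4$ are independent and centred, with variances at most $\rho b_ib_j\le1$.

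Expand $\operatorname{tr}\prod_a(F_a+\Xi_a)$. Within each term, distinct monomials in the noise are uncorrelated. An index shared by two noise factors contributes at most $\rho\sum_ib_i^2\le\beta$ to the second moment. This gives the following bounds.

| Noise factors | one | two opposite | two adjacent | three | four |
|---|---|---|---|---|---|
| Second moment at most | $f^6$ | $f^4$ | $\beta f^4$ | $\beta^2f^2$ | $\beta^4$ |

Since $\beta\ge1$, it follows that
$$\mathbb E\big\{\beta^2T_3-\operatorname{tr}(F_1F_2F_3F_4)\big\}^2\le C\beta(\beta+f^2)^3. \tag{A4}$$
We also record that, by Cauchy–Schwarz, for any array $\Delta$,
$$\sum_{i\in J_a,\,j\in J_{a+1}}b_ib_j\Delta_{ij}^2\le\frac\beta\rho\Big(\sum_{i\in J_a,\,j\in J_{a+1}}\Delta_{ij}^4\Big)^{1/2}. \tag{A5}$$

### Step 2: the level

Let $P\in\mathcal R$. By Lemma 3.1(a) and Weyl's inequality, $T_1\le C_0$ with high probability. Since $W_1^\top PW_2$ has rank at most $K$, (A3) gives $\mathbb P(T_2>t)\le C/t^2$.

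For $T_3$, we may assume that the fit is regular and that the bound of Lemma 3.1(a) holds on $R$. Then $\bar\Omega=\rho^{-1}H_1^\top PH_1$ satisfies $\|\bar\Omega-\widehat\Omega\|\le Cd^{-1/2}$, so it has a bounded inverse if $d_0$ is large. Because $\operatorname{rank}P\le K$ and $H_1^\top PH_1$ is invertible,
$$P=PH_1(H_1^\top PH_1)^{-1}H_1^\top P.$$
In particular, $P_{ij}=\rho\,(\mathbb E'\widehat y_i^{\,1})^\top\bar\Omega^{-1}(\mathbb E'\widehat y_j^{\,1})$ for $i,j\in J$, whereas $\widehat P_{ij}=\rho\,(\widehat y_i^{\,1})^\top\widehat\Omega^{-1}\widehat y_j^{\,1}$.

By (A2) and independence, $\mathbb E'(\widehat P_{ij}-P_{ij})^4\le C\rho^4d^{-2}$ for $i\ne j$. Hence (A5) gives
$$\mathbb E'(f^2/\beta)^2\le C\rho^{-2}n^2\rho^4d^{-2}=C.$$
Now $|\operatorname{tr}(F_1F_2F_3F_4)|\le f^4$. Apply Markov's inequality first to $f^2/\beta$ and then to (A4). This gives $\mathbb P(T_3>t)\le\alpha/2+o(1)$ for all $t$ above a constant depending only on $\alpha,K,L$. The claim about the level follows.

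### Step 3: reductions under the alternative

It suffices to prove $\mathbb P(\psi_t=1)\to1$ along an arbitrary sequence of alternatives, and we may pass to subsequences to separate cases.

By Lemmas A1(iii) and 3.1(a), there is $C_1=C_1(K,L)$ such that $T_1>C_0$ with high probability whenever $D>C_1d^{-1/2}$. We therefore assume
$$D\le C_1d^{-1/2}. \tag{A6}$$

In case (a), $\mathcal B$ is empty and $q=D\ge cQ$ by Lemma A1(iv). In case (b), the same lemma gives $Q\le C(q+1/d)$, so $q\ge cQ\gg1/d$ for large $n$. In that case we also have $|\mathcal B|\le Cnd^{-1/2}$. With $\kappa=dq$, both cases yield
$$\kappa\gg\rho^{1/4},\qquad nq\to\infty,\qquad d^{-1/2}|\mathcal B|=o(nq),\qquad|\mathcal B|=o(n\sqrt q). \tag{A7}$$

*Clustering on $R$.* Put $\theta_i=y_i(\tau_i)/\Omega_{\tau_i\tau_i}\in[1/L,L]$. Then $\|\pi_i-\theta_ie_{\tau_i}\|\le C\|\zeta_i\|$. By (1), the DCBM matrix $P^1_{ij}=\rho\theta_i\theta_j\Omega_{\tau_i\tau_j}$ satisfies $\|P-P^1\|_F\le Cd\sqrt D$.

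With high probability, each of the eight sets contains a fraction $1/8+o(1)$ of each community. The restriction of $P^1$ to $R$ then has rank $K$ and $K$th singular value at least $cd$. The rows of its eigenvector matrix have the form $\widetilde\theta_ih_{\tau_i}$, where $h_1,\dots,h_K$ are orthonormal and $\widetilde\theta_i\ge cn^{-1/2}$.

Apply Lemma 3.1 together with the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$, where $x/\|x\|$ is read as zero if $x=0$. After a rotation, the normalized rows of $\widehat U$ have total squared distance at most $Cn(D+1/d)\le Cnd^{-1/2}$ from the vectors $h_{\tau_i}$. The same bound, with a larger constant, holds for the centres assigned by approximate $K$-means.

Thus all but $Cnd^{-1/2}$ nodes have their assigned centre within $1/2$ of $h_{\tau_i}$. These $K$ balls are disjoint, and for large $d_0$ each contains a centre, hence exactly one. After relabelling the clusters, at most $Cnd^{-1/2}$ nodes of $R$ are misclassified.

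*Estimated memberships on $J$.* Let $\xi$ be the largest distance between the average of $(\pi_i,z_i)$ over $R_a\cap\mathcal G_l$ and its average $(e_l,0)$ over $\mathcal G_l$. By Chebyshev's inequality, $\xi=O_P(n^{-1/2})$. Put $\nu=d^{-1/2}+\xi$. Then $\nu=O_P(d^{-1/2})$, and $\nu\le2d_0^{-1/2}$ with high probability. On an $\mathcal F$-measurable event of high probability, on which we work from now on,
$$\|H_a^\top\Pi-I\|+\|H_a^\top Z\|+\|\widehat\Omega-\Omega\|\le C\nu .$$
For large $d_0$, the fit is regular on this event.

Put $S_a=H_a^\top\Pi\Omega=\Omega+O(\nu)$ and $p_i^a=S_a^{-1}\widehat y_i^{\,a}$. By (1), $\mathbb E'\widehat y_i^{\,a}=S_a\pi_i+H_a^\top ZMz_i$. With (A2) this gives
$$\mathbb E'p_i^a=\pi_i+O(\nu\|\zeta_i\|),\qquad \mathbb E'\|p_i^a-\pi_i\|^2\le C\nu^2,\qquad \mathbb E'\|\widehat\pi_i-\pi_i\|^4\le C\nu^4. \tag{A8}$$
By Markov's inequality,
$$\mathbb P'(\widehat\tau_i\ne\tau_i)\le C\nu^4\qquad\text{for }i\in J\setminus\mathcal B. \tag{A9}$$

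We now distinguish two cases, using a small constant $c_1$ that is fixed in Step 4.

### Step 4: if $\sum_{i\in\mathcal B}r_i\le c_1nq$, then $T_2\to\infty$

Put $\delta=c_1+d_0^{-1/2}$. The constants $c,C$ in this step do not depend on $\delta$, which will be taken small. By (A6), $q\le C\delta$.

Since $r_i\le C$, we have $\sum_{i\in\mathcal B}r_i^2\le nq/2$. So there are $k\ne l$ with $\sum_{i\in\mathcal G_k\setminus\mathcal B}\pi_i(l)^2\ge nq/(2K^2)$. Define
$$v=\frac18\sum_{i\in\mathcal G_k\setminus\mathcal B}\pi_i(k)\pi_i(l)z_i\in\mathcal Z_k .$$
By Lemma A1(i), the coordinate of $v$ along $e_k\otimes e_l$ is at least $c\,nq$. Hence $c\,nq\le\|v\|\le C\,nq$.

*A vector that carries the signal.* Fix $a\in\{1,2\}$. Let
$$w_i=\mathbb I\{\widehat\tau_i=k\}\,p_i^2(k)\,p_i^3(l)\quad\text{for }i\in J_a,$$
and let $w_i=0$ otherwise. Although $S_2$ and $S_3$ are unknown, $w$ lies in the column space of $W_a$, by bilinearity. The three factors of $w_i$ are independent given $\mathcal F$. Also $|\pi_i(k)\pi_i(l)|\le Cr_i$ for every $i$, since $k\ne l$. By (A8), for $i\in J_a$,
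$$\mathbb E'w_i=\mathbb P'(\widehat\tau_i=k)\big\{\pi_i(k)\pi_i(l)+O(\nu\|\zeta_i\|)\big\},\qquad \mathbb E'w_i^2\le C(r_i^2+\nu^2). \tag{A10}$$
Using (A9) and $\|z_i\|=r_i$ outside $\mathcal B$, we obtain
$$\mathbb E'Z^\top w=\sum_{i\in(J_a\cap\mathcal G_k)\setminus\mathcal B}\pi_i(k)\pi_i(l)z_i+O\Big(\nu nq+\sum_{i\in\mathcal B}r_i+\nu|\mathcal B|\Big).$$

Over the random split, the first sum has mean $v$ and total variance at most $Cnq$. Given $\mathcal F$, the total variance of $Z^\top w$ is at most
$$C\sum_i\|\zeta_i\|^2(r_i^2+\nu^2)\le C(nq+\nu^2|\mathcal B|)=O_P(nq).$$
Similarly, $\|\mathbb E'\Pi^\top w\|\le C(n\sqrt q+|\mathcal B|)$, and the total conditional variance of $\Pi^\top w$ is at most $Cn=o(n^2q)$. By (A7), with high probability,
$$\|Z^\top w-v\|\le C\delta\,nq,\qquad\|\Pi^\top w\|\le Cn\sqrt q. \tag{A11}$$
Moreover, (A10) gives $\|w\|^2=O_P(nq+n/d)$.

*Removing the rank-$K$ part.* Let $\widehat H_a$ be the averaging matrix of the sets $\{i\in J_a:\widehat\tau_i=m\}$, $m\in[K]$. Its columns also lie in the column space of $W_a$. By (A9), the number of mislabelled nodes in $J_a$ is at most $|\mathcal B|+C\nu^4n+O_P(\sqrt n)$, which is at most $C\delta n$ with high probability.

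The sum of $z_i$ over $J_a\cap\mathcal G_m$ is $O_P(\sqrt n)$, because the sum over $\mathcal G_m$ is zero. The sum of $\|z_i\|$ over the mislabelled nodes is at most $C|\mathcal B|+C\nu^4n\sqrt q+O_P(\sqrt n)$. By (A7), with high probability,
$$\|\widehat H_a\|\le Cn^{-1/2},\qquad\Pi^\top\widehat H_a=I+O(\delta),\qquad\|Z^\top\widehat H_a\|\le C\delta\sqrt q. \tag{A12}$$
Define $\widetilde w_a=w-\widehat H_a(\Pi^\top\widehat H_a)^{-1}\Pi^\top w$. Then (A11) and (A12) give
$$\Pi^\top\widetilde w_a=0,\qquad Z^\top\widetilde w_a=v+O(\delta nq),\qquad\|\widetilde w_a\|\le C\|w\|.$$

*The $(K+1)$th singular value.* Put
$$N^2=nq+\|\widetilde w_1\|^2+\|\widetilde w_2\|^2=O_P(nq+n/d),\qquad X_a=[\sqrt n\widehat H_a,\ \widetilde w_a/N].$$
Then $\|X_a\|\le C$, and the columns of $X_a$ lie in the column space of $W_a$. By (1) and Lemma A1(ii), for small $\delta$,
$$X_1^\top PX_2=\begin{pmatrix}G&g_1\\g_2^\top&s\end{pmatrix},$$
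where
$$G=d\{\Omega+O(\delta)\},\qquad\|g_1\|,\|g_2\|\le\frac{C\rho(nq)^{3/2}}N,\qquad|s|\ge\frac{c\rho(nq)^2}{N^2}.$$
It follows that $\|G^{-1}g_1\|$ and $\|g_2^\top G^{-1}\|$ are at most $Cq$. Also $|g_2^\top G^{-1}g_1|\le Cq|s|\le|s|/2$.

Block elimination therefore reduces $X_1^\top PX_2$ to $\operatorname{diag}(G,\ s-g_2^\top G^{-1}g_1)$, through triangular factors that have bounded norms and bounded inverses. Since $\rho(nq)^2/N^2\le dq\le d$, we conclude that
$$\sigma_{K+1}(W_1^\top PW_2)\ge c\,\sigma_{K+1}(X_1^\top PX_2)\ge\frac{c\rho(nq)^2}{N^2}=\frac{c\,\kappa^2}{1+\kappa}\cdot\frac{nq+n/d}{N^2}.$$
The last factor is bounded away from zero in probability. Since $\kappa\gg\rho^{1/4}$ and $\rho\le1$, we have $\kappa^2/(1+\kappa)\gg\sqrt\rho$. By (A3) and Weyl's inequality, $T_2\to\infty$ in probability.

We now fix $c_1$ and $d_0$, depending only on $K$ and $L$, so that $\delta$ is as small as this step requires.

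### Step 5: if $\sum_{i\in\mathcal B}r_i>c_1nq$, then $T_3\to\infty$

Here $\mathcal B$ is nonempty, so we are in case (b) and $\kappa\to\infty$. Put $\bar b_i=\min(1,r_i)$, so that $\bar b_i\ge cr_i$. Define
$$\Sigma=\frac\rho8\sum_{i=1}^n\bar b_iz_iz_i^\top,\qquad\Sigma_a=\rho\sum_{i\in J_a}b_iz_iz_i^\top,\qquad\mu=\operatorname{tr}\Sigma .$$
By Lemma A1(i), $\mu\ge c\rho\sum_{i\in\mathcal B}r_i\ge c\kappa\to\infty$. Since $|b_i-\bar b_i|\le\|\widehat\pi_i-\pi_i\|$, (A8) gives
$$\beta\le1+2\kappa+O_P(1)=O_P(\mu).$$

Replacing $b_i$ by $\bar b_i$ changes $\Sigma_a$ by a matrix whose norm has conditional mean at most $C\nu dD$. This is $O_P(1)$ by (A6). After the replacement, the matrix has mean $\Sigma$ and total variance at most $C\mu$ over the split. Hence $\|\Sigma_a-\Sigma\|=o_P(\mu)$.

Using (1), write $F_a=E_a+\Delta_a$, where
$$(E_a)_{ij}=\rho\sqrt{b_ib_j}\,z_i^\top Mz_j,\qquad(\Delta_a)_{ij}=\sqrt{b_ib_j}\,\big(\rho\pi_i^\top\Omega\pi_j-\widehat P_{ij}\big).$$
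We have $\|E_a\|_F\le C(\operatorname{tr}\Sigma_a\operatorname{tr}\Sigma_{a+1})^{1/2}=O_P(\mu)$. By (A8) and $\widehat\Omega=\Omega+O(\nu)$, for $i\ne j$,
$$\mathbb E'\big(\rho\pi_i^\top\Omega\pi_j-\widehat P_{ij}\big)^4\le C\rho^4\nu^4.$$
So (A5) gives $\|\Delta_a\|_F^2=O_P(\beta)=O_P(\mu)$. Therefore
$$\operatorname{tr}(F_1F_2F_3F_4)=\operatorname{tr}(\Sigma_1M\Sigma_2M\Sigma_3M\Sigma_4M)+O_P(\mu^{7/2})=\operatorname{tr}\big\{(\Sigma^{1/2}M\Sigma^{1/2})^4\big\}+o_P(\mu^4).$$

The matrix $\Sigma$ is block diagonal, and the range of its $k$th block lies in $\mathcal Z_k$. It therefore has a unit eigenvector in some $\mathcal Z_k$ with eigenvalue at least $\mu/K^2$. Lemma A1(ii) then gives $\|\Sigma^{1/2}M\Sigma^{1/2}\|\ge\mu/(K^2L)$. As this matrix is symmetric, the last trace is at least $c\mu^4$.

Finally, $f=O_P(\mu)$, so by (A4) the noise in $\beta^2T_3$ is $O_P(\mu^{7/2})$. Thus $T_3\ge c\mu^4/\beta^2$ with high probability. Since $\beta=O_P(\mu)$ and $\mu\to\infty$, we get $T_3\to\infty$ in probability. Steps 3 to 5 cover every alternative. ∎

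## A3 Proof of Theorem 3.2

We begin with the second-moment bound.

**Lemma A2.** *Let $s_1,\dots,s_N$ be independent signs with mean vector $m$, and let $p\pm a\in(0,1)$. Put $\eta=a^2/\{p(1-p)\}$ and suppose that $2\eta N<1$. Let $\chi^2$ be the chi-square divergence of the random graph with edge probabilities $p+as_is_j$, averaged over $s$, from the random graph with edge probability $p$. Then*
$$1+\chi^2\le e^{\eta\|m\|^4}(1-2\eta N)^{-1/2}.$$

*Proof.* For an independent copy $s'$ of $s$,
$$1+\chi^2=\mathbb E\prod_{i<j}(1+\eta s_is_i's_js_j')\le\mathbb E\exp\big(\eta\langle s,s'\rangle^2/2\big).$$
Write $\langle s,s'\rangle=\|m\|^2+V$, so that $\langle s,s'\rangle^2/2\le\|m\|^4+V^2$. Hoeffding's lemma gives $\mathbb Ee^{xV}\le e^{Nx^2/2}$. With an independent standard normal variable $G$,
$$\mathbb Ee^{\eta V^2}=\mathbb Ee^{\sqrt{2\eta}\,GV}\le\mathbb Ee^{\eta NG^2}=(1-2\eta N)^{-1/2}.\qquad∎$$

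### A common construction

Let $\Omega_*=(I+\mathbf 1\mathbf 1^\top)/2$. Given vectors $x_i\in\mathbb R^K$ and labels $\tau_i$, define
$$P_{ij}=\frac\rho2\,x_i^\top\Omega_*x_j,\qquad P'_{ij}=\frac\rho2\cdot\frac{(\Omega_*x_i)(\tau_j)\,(\Omega_*x_j)(\tau_i)}{(\Omega_*)_{\tau_i\tau_j}}. \tag{A13}$$
In both parts below, the coordinates of $\Omega_*x_i$ lie in $(0,1]$. So $P'$ is a PABM with $\lambda_{il}=(\Omega_*x_i)(l)\{\rho/(2(\Omega_*)_{\tau_il})\}^{1/2}\le1$. The two matrices agree in row $j$ and column $j$ whenever $x_j=e_{\tau_j}$.

In both parts, $n_k/n\to1/K$, and the matrix $X$ with rows $x_i$ satisfies $X^\top X/n\to I/K$. For large $n$, all entries of $P$ and $P'$ lie in $[2\rho/9,\rho]$. Hence $\sigma_K(P)/d\to1/(4K)$. The matrix $\Omega$ associated with $P'$ tends to $\Omega_*/2$, which is positive definite with smallest eigenvalue $1/4$. Since $L\ge5$, assumptions **A1**, **A2**, **B1** and **B2** hold for large $n$.

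We bound the loss from below as follows. Suppose that the $x_i$ take $K+1$ values with norms of order one, each at least $N$ times, and that these values span lines at pairwise angles of at least $\varphi$. The eigenvector matrix of $P$ is $X(X^\top X)^{-1/2}$ up to rotation, so its rows have norms of order $n^{-1/2}$ and their distinct values span lines at angles of at least $c\varphi$. For any $K$ lines, two of these values share a nearest line, and one of the two makes an angle of at least $c\varphi/2$ with it. Thus
$$Q(P)\ge cN\varphi^2/n. \tag{A14}$$

### Part (a)

Fix a partition into $K$ nearly equal communities. Let $g=e_2-e_1/2$, so that $e_1^\top\Omega_*g=0$ and $g^\top\Omega_*g=3/4$. Let $h^2=C_2\epsilon_n$, where $C_2$ is a large constant, and note that $h\to0$. For $i\in\mathcal G_1$ put $x_i=e_1+hs_ig$, with independent uniform signs $s_i$. For all other nodes put $x_i=e_{\tau_i}$.

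With high probability, each sign occurs on at least a third of $\mathcal G_1$. On this event we check that the two matrices lie in the required classes.

With $a_h=(2-h)/(2+h)$, we have
$$e_1+hg=a_h(e_1-hg)+(1+a_h)h\,e_2 .$$
So every $x_i$ is a nonnegative combination of $e_1-hg,e_2,\dots,e_K$. Each of these vectors is attained, and their Gram matrix under $\Omega_*$ has positive entries. Hence $P\in\mathcal M$. The apparent memberships of $P'$ converge uniformly to $e_{\tau_i}$, so $P'\in\mathcal P_{\rm c}$.

The two matrices differ only on $\mathcal G_1\times\mathcal G_1$, where
$$P_{ij}=\frac\rho2\Big(1+\frac34h^2s_is_j\Big),\qquad P'_{ij}=\frac\rho2 .$$
Thus $\|P-P'\|\le dh^2$, which also bounds $\sigma_{K+1}(P')$. By (A14), $Q(P)\ge ch^2$. By (A1), $\sqrt{Q(P')}\ge ch-Ch^2$. Both losses therefore exceed $\epsilon_n$ if $C_2$ is large.

It remains to compare the two mixtures. We may use unconditioned signs, since conditioning changes each law by $o(1)$ in total variation. Let $Y$ consist of all entries of $A$ outside $\mathcal G_1\times\mathcal G_1$. The pair $(s,Y)$ has the same law in both models. Given $Y$, the signs are independent, because $s_i$ affects $Y$ only through the edges from $i$ to the other communities.

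Let $f_\pm$ be the probability mass functions of those edges given $s_i=\pm1$. The posterior mean of $s_i$ is $m_i=(f_+-f_-)/(f_++f_-)$, and
$$\mathbb Em_i^2=\frac12\sum\frac{(f_+-f_-)^2}{f_++f_-}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\mathrm{KL}(f_+\|f_-)\le Cdh^2 .$$
The last bound adds at most $n$ Bernoulli divergences, each of which is $O(\rho h^2)$. Hence $\|m\|^2=O_P(ndh^2)$.

Apply Lemma A2 conditionally on $Y$, with $p=\rho/2$ and $\eta\le C\rho h^4$. Since $dh^2\ll\rho^{1/4}$,
$$\eta n\le\frac{C(dh^2)^2}d\to0,\qquad\eta\|m\|^4=O_P\Big(\frac{(dh^2)^4}\rho\Big)=o_P(1).$$
So the conditional total variation distance tends to zero in probability. It is bounded by one, and its expectation is the total variation distance between the two laws of $A$. This proves (a).

### Part (b)

Let $N=\lceil C_2n\epsilon_n\rceil=o(n)$, and fix a set $\mathcal S$ of $N$ nodes. Divide the remaining nodes into $K$ nearly equal communities, with $x_i=e_{\tau_i}$. For $i\in\mathcal S$ put
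$$x_i=(e_1+e_2+e_3)/3 .$$
Give $i\in\mathcal S$ the label $1$ or $2$ according to an independent uniform sign $s_i$. Then $P\in\mathcal M$ does not depend on the signs, and $P'\in\mathcal P$.

The two matrices differ only on $\mathcal S\times\mathcal S$. For $i\in\mathcal S$, the first three coordinates of $\Omega_*x_i$ equal $2/3$. By (A13), for $i,j\in\mathcal S$,
$$P_{ij}=\frac\rho2\cdot\frac23,\qquad P'_{ij}=\frac\rho2\Big(\frac23-\frac29s_is_j\Big).$$
By (A14), $Q(P)\ge cN/n$. By (A1), $\sqrt{Q(P')}\ge c\sqrt{N/n}-CN/n$. Both losses exceed $\epsilon_n$ if $C_2$ is large.

If $N=1$, the matrices differ only on the diagonal, and the laws of $A$ coincide. Otherwise $N\le2C_2n\epsilon_n$. Lemma A2 then applies with $m=0$ and $\eta N\le C\rho N=O(d\epsilon_n)\to0$. This proves (b). ∎

## A4 Proof of Theorem 3.3

Part (a) follows from Theorem 3.1, which also bounds the probability of returning PABM when $P\in\mathcal M$. For (b) and (c), it remains to characterize the submodels and to prove two claims uniformly over $\mathcal M$:

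- $T_4=O_P(1)$ if $Q=0$, and $T_4\to\infty$ in probability if $Q\gg\omega_n$.
- The same statements hold for $T_5$, with $Q_0$ in place of $Q$.

The theorem then follows by taking $t$ large enough that each of the three possible false rejections has probability at most $\alpha/3+o(1)$.

*The submodels.* Write $P=XBX^\top$. Since $P$ has rank $K$, the matrices $U$ and $X$ have the same column space. The pure nodes already occupy $K$ distinct lines, so $Q=0$ exactly when all nodes are pure.

Next, $Q_0=0$ exactly when $Xa=\mathbf 1$ for some $a\in\mathbb R^K$. The pure nodes force every $a(k)$ to be positive. Rescaling the $k$th column of $X$ by $a(k)$ then gives an MMSBM representation, and the converse is immediate. If both losses vanish, this representation is an SBM.

*Population moments.* Write $P=U\Lambda U^\top$ and $u_i=\sqrt nU_i$. From $\|Pe_i\|=\|\Lambda U_i\|$, **A1** and **A2**, we get $c\le\|u_i\|\le C$. Also $n^{-1}\sum_iu_iu_i^\top=I$.

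Let $\phi_i=u_i\otimes u_i$ when considering $T_4$, and $\phi_i=(1,u_i^\top)^\top$ when considering $T_5$. Put
$$V=\frac1n\sum_{i=1}^n\phi_i\phi_i^\top,\qquad\sigma=\sigma_{K+1}(V).$$
If the corresponding loss vanishes, then $V$ has rank at most $K$. We claim that in general $\sigma$ is at least a constant times that loss.

For $T_5$, let $\bar u=n^{-1}\sum_iu_i$. Then $\sigma=1-\|\bar u\|\ge(1-\|\bar u\|^2)/2=Q_0/2$.

For $T_4$, let $\mathcal L$ be a leading $K$-dimensional eigenspace of $V$. The average of $\operatorname{dist}^2(\phi_i,\mathcal L)$ is at most $K^2\sigma$. Call $i$ good if $\operatorname{dist}^2(\phi_i,\mathcal L)\le C_3\sigma$. For a large constant $C_3$, Markov's inequality and $\|u_i\|\le C$ give $n^{-1}\sum_{i\text{ good}}u_iu_i^\top\succeq I/2$. We can therefore choose $f_1,\dots,f_K$ among the good $u_i$, each at distance at least $1/\sqrt2$ from the span of its predecessors. These vectors form a basis with bounded condition number.

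Let $\mathcal L'$ be the span of the vectors $f_k\otimes f_k$. Every unit vector of $\mathcal L'$ is within $C\sqrt\sigma$ of $\mathcal L$. As the two spaces have equal dimension, their projections differ by at most $C\sqrt\sigma$ in norm. Hence the average of $\operatorname{dist}^2(\phi_i,\mathcal L')$ is at most $C\sigma$. Writing $u_i=\sum_ka_kf_k$, and using $\max_k|a_k|\ge c$, we have
$$\operatorname{dist}^2(\phi_i,\mathcal L')\ge c\sum_{k\ne l}a_k^2a_l^2\ge c\min_k\operatorname{dist}^2(u_i,\mathbb Rf_k).$$
Averaging over $i$ gives $Q\le C\sigma$, as claimed.

*The estimated features.* Subscripts $R$ and $R_a$ denote restriction to those rows. By Chebyshev's inequality, $U_{R_a}^\top U_{R_a}=I/8+o_P(1)$. By Lemma 3.1, there is an orthogonal $O$ with
$$\|\widehat U-\sqrt2\,U_RO\|\le Cd^{-1/2}+o_P(1).$$
For large $d_0$, the matrices $S_a=d^{-1}\widehat U_{R_a}^\top U_{R_a}\Lambda$ therefore have all their singular values in $[c,C]$ with high probability.

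Given $\mathcal F$, the vectors $\widehat u_i^{\,a}$ are independent, with means $S_au_i$ and total variances at most $K/d$. Replacing each $\widehat u_i^{\,a}$ by $S_a^{-1}\widehat u_i^{\,a}$ changes $T_4$ and $T_5$ by at most constant factors. After this replacement, either statistic equals $d\sqrt n\,\sigma_{K+1}(\widehat V)$, where
$$\widehat V=n^{-1}(\Phi+\Xi)^\top(\Phi+\Xi').$$
Here $\Phi$ has rows $\phi_i$ for $i\in J$. Given $\mathcal F$, all rows of $\Xi$ and $\Xi'$ are independent and centred, with second moments at most $C/d$.

*Zero loss.* Let $\mathsf P$ be the projection onto the column space of $\Phi$, which has dimension at most $K$. Then $\widehat V$ differs from a matrix of rank at most $K$ by $n^{-1}\Xi^\top(I-\mathsf P)\Xi'$. Moreover,
$$\mathbb E'\big\|n^{-1}\Xi^\top(I-\mathsf P)\Xi'\big\|_F^2\le\frac{C\|I-\mathsf P\|_F^2}{n^2d^2}\le\frac C{nd^2}.$$
So the statistic exceeds $t$ with probability at most $C/t^2+o(1)$.

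*Loss much larger than $\omega_n$.* Now $\sigma\gg\omega_n$. Rescale the $K+1$ leading eigenvectors of $V$ to obtain a matrix $\Gamma$ with $\Gamma^\top V\Gamma=I_{K+1}$ and $\|\Gamma\|^2=1/\sigma$.

Over the split, $n^{-1}\Gamma^\top\Phi^\top\Phi\Gamma$ has mean $I/2$ and total variance at most $n^{-2}\sum_i\|\Gamma^\top\phi_i\|^4\le C/(n\sigma)$. The two terms of $\Gamma^\top\widehat V\Gamma$ that are linear in the noise have conditional second moments at most $C/(nd\sigma)$. The quadratic term has conditional second moment at most $C/(nd^2\sigma^2)$.

All three bounds tend to zero, so $\Gamma^\top\widehat V\Gamma=I/2+o_P(1)$. Hence $\sigma_{K+1}(\widehat V)\ge\sigma/3$ with high probability. Since $d\sqrt n\,\sigma\to\infty$, the statistic tends to infinity in probability. ∎
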